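\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\nuhat}{\widehat{\nu}}
\newcommand{\shat}{\widehat{\sigma}}
\newcommand{\fbar}{\bar f}
\newcommand{\Ab}{\bar A}
\newcommand{\Sm}{\mathsf S}
\newcommand{\Pol}{\mathcal P}
\newcommand{\indc}[1]{\mathbf{1}\{#1\}}
\newcommand{\xv}{\bm{x}}
\newcommand{\Xb}{\bm{X}}
\newcommand{\yv}{\bm{y}}
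\newcommand{\fv}{\bm{f}}
\newcommand{\rv}{\bm{r}}
\newcommand{\ev}{\bm{e}}
\newcommand{\eps}{\bm{\varepsilon}}
\newcommand{\toP}{\xrightarrow{P}}

\title{Calibrating Derivative-Process Sensitivity by Rotation:\\
A Corrected Error-Control Theorem with an Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Derivative-process sensitivity selects the inputs of a Gaussian-process regression by ranking a squared-derivative score among its multiplier-bootstrap replicates. The main theorem of \citet{cai2026} asserts that the null p-values are asymptotically uniform and that the family-wise error and false discovery rates are controlled. That theorem is false as stated: we give a two-input model that meets its hypotheses and in which the null input is selected with probability tending to one. We prove a corrected theorem by an elementary argument. One data-dependent rotation turns the multipliers into independent copies of the noise, so the bootstrap test is asymptotically an exact Monte Carlo test. All three guarantees follow, with no spectral condition and no limit theorem for quadratic forms. The correction removes the posterior-variance term from the score and requires the smoothing bias to vanish on the scale of the null fluctuations, and we show that both changes are needed. It also takes the hyperparameters to be independent of the noise, which the original argument does implicitly.
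\end{abstract}

\section{Introduction}\label{sec:intro}

A fitted Gaussian process (GP) yields a closed-form estimate of the sensitivity $\nu_j=\E[(\partial_jf_0(\xv))^2]$ of a regression function $f_0$ to each input. \citet{cai2026} builds a selection rule on this estimate, called derivative-process sensitivity (DPS), and calibrates it with a residual multiplier bootstrap. The main result of that paper, its Theorem~2, claims exact asymptotic level together with control of the family-wise error rate (FWER) and the false discovery rate (FDR). The proof passes through limit laws for quadratic forms in two separate spectral regimes.

The statement as printed admits no proof, simple or otherwise. Proposition~2 of that paper discards two terms that need not be of lower order.

\textbf{1. The posterior variance enters the score but not its replicates.} With the noise variance correctly specified, this term is at least as large as the whole mean of the null quadratic form.

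\textbf{2. A contraction rate does not make the bias negligible.} The estimated derivative along a null input can tend to zero at the assumed rate while its bias exceeds its noise by a power of $n$.

Studentization removes neither term. It applies one increasing affine map to the score and to all of its replicates, and so leaves the p-value of each coordinate unchanged.

\textbf{Contributions.}
\begin{itemize}\setlength{\itemsep}{1pt}
\item \textbf{An elementary proof of error control (\S\ref{sec:errctrl}).} A rotation of the multipliers couples the bootstrap with fresh noise, for all coordinates at once. Level, FWER and FDR then come from the uniformity of a rank (Theorem~\ref{thm:main}). No result of \citet{cai2026} is used.
\item \textbf{The exact bias condition (\S\ref{sec:errctrl}).} The condition we impose on the bias is necessary as well as sufficient (Proposition~\ref{prop:nec}).
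\item \textbf{A disproof of the published statement (\S\ref{sec:false}).} With the published score and a marginal-likelihood fit, the level claim fails in every model that meets the hypotheses and has a null input (Proposition~\ref{prop:var}). In an explicit model with prescribed hyperparameters, all three claims fail whether or not the variance term is kept (Proposition~\ref{prop:ex}).
\end{itemize}

\textbf{Relation to the published theorem.} Theorem~\ref{thm:main} has the same three guarantees and drops the spectral hypothesis. It falls short of the published statement in three ways: it uses the plug-in score, it assumes the bias condition, and it takes the hyperparameters independent of the noise. The results just listed force the first two changes. The third is what the original proof needs when it conditions on the fitted hyperparameters and still treats the noise as Gaussian. We do not know whether it can be removed for the marginal-likelihood fit.

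\section{Related Work}\label{sec:related}

\textbf{Bootstrap tests in nonparametric regression.} The wild bootstrap for quadratic statistics of a smoother goes back to \citet{hardle1993}. For kernel ridge regression, \citet{singh2023} and \citet{hou2026} construct multiplier-bootstrap confidence sets, and \citet{liu2023} test derivatives in spline models. The need to control smoothing bias is familiar in this literature. We know of no other proof or correction of the theorem of \citet{cai2026}; Table~\ref{tab:contrast} compares the two arguments.

\textbf{Gaussian comparison.} Validating a Gaussian multiplier bootstrap by comparing two covariance matrices is a standard idea \citep{spokoiny2015,gotze2019}. The closest general result is that of \citet{caihu2026}, who treat maxima of many canonical $U$-statistics without having to choose a spectral regime. Their kernels are nonrandom, whereas ours depend on the whole design and are applied to fitted residuals. Our small-ball bound is a known one \citep{carbery2001,caihu2026}, which we reprove by the usual Fourier argument.

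\textbf{Couplings, ranks and polynomials.} Coupling proofs for the bootstrap date from \citet{bickel1981}, and \citet{bucher2019} express bootstrap consistency through asymptotically independent replicates. The rank argument is that of Monte Carlo tests \citep{dwass1957}. The steps from uniform p-values to FWER and FDR are those of \citet{westfall1993} and \citet{benjamini2001}. \citet{belkin2018} uses approximation theory to show that smooth kernel matrices have low effective rank, and \citet{cohen2013} control empirical Gram matrices through the supremum of an orthonormal basis. Our proof combines these ideas.

\begin{table}[t]
\centering\small
\caption{The two routes to error control.}\label{tab:contrast}
\begin{tabular}{lll}
\toprule
 & \citet{cai2026} & This paper\\
\midrule
Bootstrap versus noise & eigenvalue perturbation & one rotation\\
Level & a limit law in each of two regimes & a uniform rank\\
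Several coordinates & Cram\'er--Wold, continuous mapping & the same rotation and rank\\
Spectral hypothesis & (S1) or (S2) & none\\
Posterior variance & asserted negligible & removed from the score\\
Smoothing bias & asserted negligible & necessary and sufficient condition\\
\bottomrule
\end{tabular}
\end{table}

\section{Method}\label{sec:method}

\textbf{Setup.} The inputs $\Xb=(\xv_1,\dots,\xv_n)$ are i.i.d.\ from $P_X$ on a compact set $\mathcal X\subset\R^D$, with $D$ fixed. The responses are $\yv=\fv+\eps$, where $\fv=f_0(\Xb)$ and $\eps\sim\mathcal N(0,\sigma^2I)$ is independent of $\Xb$. The null set is $J_0=\{j:\nu_j=0\}$, of size $m_0$. The GP has hyperparameters $\theta=(\ell_1,\dots,\ell_D,\eta,\shat^2)$, kernel
\[
k(\xv,\xv')=\eta\exp\Big(-\tfrac12\sum_j(x_j-x_j')^2/\ell_j^2\Big)
\]
and kernel matrix $K$. Put $K_n=K+\shat^2I$ and $\Sm=KK_n^{-1}$. The posterior mean is $\fbar=\sum_i(K_n^{-1}\yv)_i\,k(\cdot,\xv_i)$, the residual vector is $\rv=(I-\Sm)\yv=\shat^2K_n^{-1}\yv$, and $R=\diag(\rv)$.

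\textbf{Two scores.} Differentiating the kernel gives $\partial_j\fbar(\Xb)=A_j\yv$, where
\[
A_j=\ell_j^{-2}M_j,\qquad M_j=L_jK_n^{-1},\qquad (L_j)_{ai}=(x_{ij}-x_{aj})K_{ai}.
\]
Let $Q_j=A_j^\top A_j/n$, and let $V_j$ be the posterior variance of the $j$-th partial derivative, averaged over the design. The observed score $\nuhat_j^{(0)}$ is one of
\[
\yv^\top Q_j\yv\quad\text{(the \emph{plug-in score})},\qquad\qquad
\yv^\top Q_j\yv+V_j\quad\text{(the \emph{published score})}.
\]
The second is equation~(4) of \citet{cai2026}, and is the one used in Algorithm~1 there.

\textbf{Calibration.} Draw i.i.d.\ multipliers $\ev^{(1)},\dots,\ev^{(B)}\sim\mathcal N(0,I_n)$, independent of the data $(\Xb,\yv,\theta)$. Throughout, $B\to\infty$ with $n$, at any speed. The replicates are $\nuhat_j^{(b)}=\|A_jR\ev^{(b)}\|^2/n$. With their mean $\widehat b_j$ and standard deviation $\widehat s_j$ (empirical or exact), set $T_j^{(b)}=(\nuhat_j^{(b)}-\widehat b_j)/\widehat s_j$ for $0\le b\le B$, and
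\[
p_j=\frac{1+\#\{b\ge1:T_j^{(b)}\ge T_j^{(0)}\}}{B+1},\qquad
\widetilde p_j=\frac{1+\#\{b\ge1:\max_{l\le D}T_l^{(b)}\ge T_j^{(0)}\}}{B+1}.
\]
The \emph{max rule} at level $\alpha$ selects the $j$ with $\widetilde p_j\le\alpha$. The \emph{Benjamini--Yekutieli (BY) rule} at level $q$ puts $q'=q/(D\sum_{l\le D}1/l)$ and selects the $\widehat l$ smallest $p_j$, where $\widehat l$ is the largest $l$ with $p_{(l)}\le lq'$, or zero if there is none.

\section{Theory: Calibration by Rotation}\label{sec:theory}

Section~\ref{sec:setup} recalls the published claim and fixes our assumptions. Sections~\ref{sec:errctrl} and~\ref{sec:false} state the results, all of which are proved in Appendix~\ref{app:proofs}.

\subsection{Setup and assumptions}\label{sec:setup}

The guarantees at issue are the following, for all $\alpha,q\in(0,1)$:
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(i)] $\PP(p_j\le\alpha)\to\alpha$ for each $j\in J_0$;
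\item[(ii)] the max rule has $\limsup\mathrm{FWER}\le\alpha$;
\item[(iii)] the BY rule has $\limsup\mathrm{FDR}\le qm_0/D$.
\end{enumerate}
\citet{cai2026} claims them under these hypotheses. (A1) The function $f_0$ is $C^s$ for some $s>1$. (A2) The design density is $C^1$ and bounded away from $0$ and $\infty$ in the interior of $\mathcal X$. (A3) The hyperparameters are consistent, and the derivatives of $\fbar$ converge in $L^2(P_X)$ at rate $n^{-(s-1)/(2s+D)}$, up to logarithms. Finally, for each null $j$, the ordered eigenvalues of $Q_j/\|Q_j\|_F$ either (S1) tend to zero uniformly or (S2) converge in $\ell^2$. The boundary condition of that paper is not a hypothesis of the theorem, by its Remark~2.

As in Remark~3 there, consistency means that $\theta$ converges to a limit. The limit has positive entries, and we allow infinite lengthscales, which is how the kernel encodes an irrelevant input. We use only the following part of (A1)--(A3).

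\begin{assumption}[Regularity]\label{ass:reg}
(R1) $f_0$ is bounded, and $P_X$ has a density that is bounded away from zero on some cube. (R2) For a constant $C$, with probability tending to one, $\eta,\shat^2\in[1/C,C]$ and $1/C\le\ell_j<\infty$ for all $j$. (R3) $\|\fbar-f_0\|_{L^2(P_X)}=O_P(n^{-c})$ for some $c>0$.
\end{assumption}

The original proof likewise applies (A3) to $\fbar$ itself. On a convex domain, (R3) follows from the rate for the derivatives alone (Appendix~\ref{app:variants}).

\subsection{The rotation and error control}\label{sec:errctrl}

Write $\E^*$ and $\PP^*$ for conditioning on the data. Let $O$ be any orthogonal matrix computed from the data, and set
\[
\eps^{(0)}=\eps,\qquad \eps^{(b)}=\sigma O\ev^{(b)}\quad(b\ge1).
\]
By rotation invariance, $\eps^{(1)},\dots,\eps^{(B)}$ are i.i.d.\ $\mathcal N(0,\sigma^2I)$ and independent of the data. We compare the scores with the quadratic forms in these vectors, on a common scale:
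\[
Y_j^{(b)}=\frac{\nuhat_j^{(b)}-\sigma^2\tr Q_j}{\sqrt2\,\sigma^2\|Q_j\|_F},\qquad
Z_j^{(b)}=\frac{\eps^{(b)\top}Q_j\eps^{(b)}-\sigma^2\tr Q_j}{\sqrt2\,\sigma^2\|Q_j\|_F}.
\]

\begin{lemma}[Rotation]\label{lem:rot}
Under Assumption~\ref{ass:reg}, and however $\theta$ depends on the data, $O$ can be chosen so that $\E^*(Y_j^{(1)}-Z_j^{(1)})^2\toP0$ for every $j$.
\end{lemma}

Diagonalizing $Q_j$ shows that, given the data, $Z_j^{(1)}$ has the form in the next lemma.

\begin{lemma}[Weighted $\chi^2$ variables]\label{lem:chi}
Let $Z=\sum_l\lambda_l(\xi_l^2-1)/\sqrt2$, with $\xi_l$ i.i.d.\ $\mathcal N(0,1)$ and $\sum_l\lambda_l^2=1$. Then $\E Z=0$, $\E Z^2=1$, $\E Z^4\le15$, and $\PP(|Z-t|\le\delta)\le3\sqrt\delta$ for all $t\in\R$ and $\delta>0$.
\end{lemma}

The squared smoothing bias along a null input, measured on the same scale, is
\[
\beta_j=\fv^\top Q_j\fv\,/\,\|Q_j\|_F .
\]

\begin{theorem}[Error control]\label{thm:main}
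Use the plug-in score. Suppose that Assumption~\ref{ass:reg} holds, that $(\Xb,\theta)$ is independent of $\eps$, and that $\beta_j\toP0$ for every $j\in J_0$. Then (i), (ii) and (iii) hold. Moreover, $(T_j^{(0)})_{j\in J_0}$ and $(T_j^{(1)})_{j\in J_0}$ differ by $o_P(1)$ from two vectors that are i.i.d.\ given $(\Xb,\theta)$. In particular, if either has a limit law, the other has the same one.
\end{theorem}

\begin{proposition}[The bias condition is necessary]\label{prop:nec}
Use the plug-in score. Suppose that Assumption~\ref{ass:reg} holds and that $(\Xb,\theta)$ is independent of $\eps$. If $\PP(p_j\le\alpha)\to\alpha$ for all $\alpha\in(0,1)$, then $\beta_j\toP0$.
\end{proposition}

\begin{remark}[Hyperparameters and residuals]\label{rem:scope}
Independence holds when $\theta$ is prescribed or is fitted on held-out data. The proof of Theorem~\ref{thm:main} also covers any in-sample fit whose null statistics $T_j^{(0)},T_j^{(1)}$ are within $o_P(1)$ of those at hyperparameters satisfying the theorem. This is a precise form of what Remark~3 of \citet{cai2026} assumes. All our results hold equally with leave-one-out residuals (Appendix~\ref{app:variants}).
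\end{remark}

\subsection{What fails in the published statement}\label{sec:false}

\begin{proposition}[The variance term]\label{prop:var}
Use the published score, and let Assumption~\ref{ass:reg} hold with $\theta$ depending on the data in any way. Suppose that $\shat^2$ either equals $\sigma^2$ or maximizes the marginal likelihood at the chosen $\eta$ and $\ell_j$. Then $\PP(p_j\le0.99)\to1$ for every $j$. Hence (i) fails at every null coordinate.
\end{proposition}

The next model shows that the published hypotheses can all be met, and that deleting $V_j$ does not rescue the claim. Let $D=2$, $\xv=(t,z)$ and $\rho\in\{0,1\}$. With independent $t\sim U[0,1]$ and $w\sim U[-1,1]$, put
\begin{equation}\label{eq:model}
g(t)=\sum_{l\ge0}\frac{t^l}{(l!)^{1/5}},\qquad z=\rho\,g(t)+w,\qquad f_0(t,z)=e^{-t^2/2}g(t).
\end{equation}
Take $\sigma=\shat=\eta=\ell_1=1$ and $\ell_2=e^n$. The first input is active. The second is null, and its lengthscale tends to infinity.

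\begin{proposition}[Counterexample]\label{prop:ex}
For both values of $\rho$, model \eqref{eq:model} satisfies Assumption~\ref{ass:reg}, (A1)--(A3) with $s=2$, and (S2) in probability at the null input.
\begin{enumerate}\setlength{\itemsep}{1pt}
\item[(a)] If $\rho=1$, then with either score $p_2\toP0$, $\mathrm{FWER}\to1$ and $\liminf\mathrm{FDR}\ge1/2$. So (i), (ii) and (iii) fail at every level.
\item[(b)] If $\rho=0$, then $\beta_2\toP0$ and Theorem~\ref{thm:main} applies.
\end{enumerate}
\end{proposition}

\subsection{Proof ideas}\label{sec:ideas}

\emph{Few directions matter.} Truncating the exponential series replaces the kernel by a polynomial with $m=n^{o(1)}$ terms, at a cost below every power of $1/n$. So every $A_j$ sees a vector $\bm v$ essentially through $\Phi^\top\bm v$, for a single $n\times m$ polynomial design matrix $\Phi$ that does not depend on $\theta$.

\emph{On those directions $R/\sigma$ acts like a rotation.} By Chebyshev's inequality, the columns of $\Phi$ are nearly orthonormal, and so are those of $R\Phi/\sigma$. An orthogonal matrix $O$ therefore carries the second family almost onto the first, which gives $RQ_jR\approx\sigma^2O^\top Q_jO$ for all $j$. The original proof asserts such an approximation without $O$. That overlooks the random signs of the entries $r_ar_i(Q_j)_{ai}$, and \citet{cai2026} indeed reports a relative error of about $1.3$ for it.

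\emph{A rank is uniform.} The vectors $\eps^{(0)},\dots,\eps^{(B)}$ are i.i.d., so any atomless statistic of the first has a uniform rank among the same statistic of all of them. Lemma~\ref{lem:chi} shows that the approximation errors reverse only a vanishing fraction of the comparisons.

\section{Discussion and Limitations}\label{sec:discussion}

\textbf{Limitations.} The proof uses Gaussian noise, the squared-exponential kernel and fixed $D$, as does the published theorem. It does not cover lengthscales that shrink to zero. The quantity $\beta_j$ involves $f_0$, so the bias condition cannot be read off the data; by Proposition~\ref{prop:ex}, dependence between inputs is enough to break it. That example has prescribed hyperparameters. For an in-sample likelihood fit, Proposition~\ref{prop:var} refutes the level claim for the published score wherever the hypotheses hold, and the level of the plug-in score remains open. Our results concern the procedure as printed, and we draw no conclusion about the simulations of \citet{cai2026}.

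\section{Conclusion}\label{sec:conclusion}

Up to a rotation, the DPS bootstrap simulates fresh noise, and it reproduces neither the posterior variance nor the smoothing bias. With the plug-in score and hyperparameters independent of the noise, the three guarantees hold together exactly when the bias is negligible at every null input.

\appendix
\section{Proofs}\label{app:proofs}

Sections~\ref{app:poly}--\ref{app:main} contain the whole proof of Theorem~\ref{thm:main}.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|u\|_P$ for the $L^2(P_X)$ norm, and $\|u\|_n=\|u(\Xb)\|/\sqrt n$. The norm $\|u\|_{C^1}$ is the supremum over $\mathcal X$ of $|u|+\|\nabla u\|$. A quantity is \emph{small} if it is $O_P(n^{-c})$ for some $c>0$, and \emph{negligible} if this holds for every $c>0$; matrices are measured in Frobenius norm. A small quantity stays small when multiplied by $n^{o(1)}$, and a negligible one stays negligible when multiplied by a power of $n$. Constants $c,C>0$ may change from line to line. We work on the event in (R2), and we normalize
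\[
\Ab_j=A_j/\|A_j^\top A_j\|_F^{1/2}=M_j/\|M_j^\top M_j\|_F^{1/2}.
\]
Thus $\Ab_j^\top\Ab_j=Q_j/\|Q_j\|_F$, $\|\Ab_j\|\le1$ and $\beta_j=\|\Ab_j\fv\|^2$.

\subsection{Three facts about polynomials}\label{app:poly}

Let $N=\lceil\log n/\sqrt{\log\log n}\rceil$. For all fixed $c$ and $C$, we have $C^N=n^{o(1)}$, while $N^{-cN}$ is negligible. Let $\Pol$ be the space of polynomials of degree at most $N$ in each variable, of dimension $m=(N+1)^D=n^{o(1)}$. Choose an $L^2(P_X)$-orthonormal basis $\phi=(\phi_1,\dots,\phi_m)^\top$. Let $\Phi$ have rows $\phi(\xv_i)^\top/\sqrt n$, and let $\Pi$ be the orthogonal projection onto its column space. The following facts do not use (R3).

\emph{(F1) The monomial coefficients and the $C^1$ norm of any $u\in\Pol$ are at most $C^N\|u\|_P$. In particular, $\sup_{\mathcal X}\|\phi\|=n^{o(1)}$.} Expand $u$ in the orthonormal tensor Legendre basis of the cube in (R1). Each of the $m$ coefficients is at most $C\|u\|_P$. By Rodrigues' formula, each basis polynomial has monomial coefficients at most $C^N$. The $C^1$ bound follows because $\mathcal X$ is bounded.

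\emph{(F2) The matrices $K(I-\Pi)$ and $L_j(I-\Pi)$ are negligible, and so is the $C^1$ distance to $\Pol$ from any $\sum_ia_ik(\cdot,\xv_i)$ with $\sum_i|a_i|=O_P(n)$. This includes $\fbar$.} By (R2), the exponent in $k$ and its gradient are bounded on $\mathcal X\times\mathcal X$. Truncating the exponential series at order $\lfloor(N-1)/2\rfloor$ approximates $k(\cdot,\xv')$ by a polynomial of degree less than $N$, with $C^1$ error at most $C^NN^{-cN}$, uniformly in $\xv'$ and $\theta$. So each row of $K$ or $L_j$ is uniformly close to some $u(\Xb)^\top$ with $u\in\Pol$, which $I-\Pi$ annihilates. For $\fbar$, we have $\sum_i|a_i|\le\sqrt n\|\yv\|/\shat^2=O_P(n)$.

\emph{(F3) With $G=\Phi^\top\Phi$ and $H_0=\sigma^{-2}\Phi^\top\diag(\eps)^2\Phi$, both $G-I$ and $H_0-I$ are small.} Each of $G$ and $H_0$ is an average of $n$ i.i.d.\ matrices with mean $I$. Its mean squared Frobenius error is at most $3\sup\|\phi\|^4/n=n^{-1+o(1)}$. Consequently, with probability tending to one, $\frac12\|u\|_P\le\|u\|_n\le2\|u\|_P$ for all $u\in\Pol$.

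\subsection{Proof of Lemma~\ref{lem:rot}}

\emph{Step 1 (residuals in place of noise).} Let $\widehat u\in\Pol$ approximate $\fbar$ as in (F2), and let $u$ be the $L^2(P_X)$ projection of $f_0$ on $\Pol$. By (R3), $\|\widehat u-f_0\|_P$ is small. By Pythagoras, so are $\|u-f_0\|_P$ and $\|\widehat u-u\|_P$. Their empirical versions are also small: the first by Markov's inequality, since $u$ is nonrandom, and the second by (F3). Hence
\begin{equation}\label{eq:res}
\|\rv-\eps\|/\sqrt n=\|\fbar-f_0\|_n\quad\text{is small.}
\end{equation}
Put $H=\sigma^{-2}\Phi^\top R^2\Phi$. By Cauchy--Schwarz,
\[
\|H-H_0\|_F\le\sup\|\phi\|^2\,\frac{\|\rv-\eps\|\,\|\rv+\eps\|}{n\sigma^2},
\]
so $H-I$ is small.

\emph{Step 2 (only $m$ directions matter).} Since $K_n^{-1}=\shat^{-2}(I-K_n^{-1}K)$,
\[
M_j(I-\Pi)=\shat^{-2}\big\{L_j(I-\Pi)-L_jK_n^{-1}K(I-\Pi)\big\},
\]
which is negligible by (F2). To pass to $\Ab_j$ we bound the normalizer from below. The entries of $K$ are bounded below, and the sample variance of coordinate $j$ has a positive limit. So $\|L_j\|_F\ge cn$ with probability tending to one. As $\|K_n\|\le Cn$, this gives $\|M_j\|_F\ge c$ and $\|M_j^\top M_j\|_F\ge c/\sqrt n$. Therefore
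\begin{equation}\label{eq:rank}
\Ab_j(I-\Pi)\ \text{is negligible},\qquad\text{and so}\qquad\|\Ab_j\|_F^2\le m+o_P(1).
\end{equation}

\emph{Step 3 (the rotation).} With probability tending to one, $G$ and $H$ are invertible; otherwise set $O=I$. The matrices $U=\sigma^{-1}R\Phi H^{-1/2}$ and $\Phi G^{-1/2}$ have orthonormal columns. Completing both to bases by Gram--Schmidt gives an orthogonal $O$ with $OU=\Phi G^{-1/2}$. Then $\Phi^\top R=\sigma H^{1/2}U^\top$ and $\Phi^\top O=G^{1/2}U^\top$, so
\[
\|\Pi(R-\sigma O)\|_F=\|G^{-1/2}\Phi^\top(R-\sigma O)\|_F=\sigma\|G^{-1/2}H^{1/2}-I\|_F .
\]
This is small, because $G-I$ and $H-I$ are. By \eqref{eq:rank} and $\|R\|\le\|\rv\|=O_P(\sqrt n)$, the matrix $E=\Ab_j(R-\sigma O)$ is small too. With $E'=E+2\sigma\Ab_jO$ and $\ev=\ev^{(1)}$,
\[
\sqrt2\,\sigma^2\,(Y_j^{(1)}-Z_j^{(1)})=\|\Ab_jR\ev\|^2-\|\sigma\Ab_jO\ev\|^2=\langle E\ev,E'\ev\rangle .
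\]
We have $\E^*\|E\ev\|^4\le3\|E\|_F^4$, and likewise for $E'$. So the right side has conditional mean square at most $3\|E\|_F^2\|E'\|_F^2$, which is small by \eqref{eq:rank}. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:chi}}

The first two moments are immediate, and $\E Z^4=3+12\sum_l\lambda_l^4\le15$. Next,
\[
|\E e^{isZ}|=\prod_l(1+2\lambda_l^2s^2)^{-1/4}\le(1+2s^2)^{-1/4}\le|s|^{-1/2}.
\]
With $\xi\sim\mathcal N(0,1)$ independent of $Z$,
\[
\PP(|Z-t|\le\delta)\le\sqrt e\;\E e^{-(Z-t)^2/(2\delta^2)}=\sqrt e\;\E e^{i\xi(Z-t)/\delta}\le\sqrt{e\delta}\;\E|\xi|^{-1/2}\le3\sqrt\delta,
\]
because $\E|\xi|^{-1/2}=2^{-1/4}\Gamma(1/4)/\sqrt\pi<1.8$. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\emph{Step 1 (replace $T$ by $Z$).} By Lemma~\ref{lem:chi} and Chebyshev's inequality, the mean and standard deviation of $Z_j^{(1)},\dots,Z_j^{(B)}$ tend in probability to $0$ and $1$. By Lemma~\ref{lem:rot}, so do those of $Y_j^{(1)},\dots,Y_j^{(B)}$. Studentization is unchanged by increasing affine maps, so
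\begin{equation}\label{eq:stud}
T_j^{(b)}=\big(Y_j^{(b)}-o_P(1)\big)\big/\big(1+o_P(1)\big),\qquad b=0,1 .
\end{equation}
This holds for every $j$ and either score under Assumption~\ref{ass:reg} alone. For the plug-in score,
\[
\sqrt2\,\sigma^2\,(Y_j^{(0)}-Z_j^{(0)})=\beta_j+2\fv^\top\Ab_j^\top\Ab_j\eps .
\]
Given $(\Xb,\theta)$, the last term is centered with variance at most $4\sigma^2\beta_j$. Hence $T_j^{(b)}=Z_j^{(b)}+o_P(1)$ for $j\in J_0$ and $b=0,1$. The vectors $(Z_j^{(b)})_j$, $0\le b\le B$, are i.i.d.\ given $(\Xb,\theta)$, which proves the last part of the theorem.

\emph{Step 2 (a uniform rank).} For nonempty $J\subseteq J_0$, let $T_J^{(b)}$ and $Z_J^{(b)}$ be the maxima over $j\in J$, and put
\[
p_J=\frac1{B+1}\sum_{b=0}^B\indc{T_J^{(b)}\ge T_J^{(0)}},\qquad
\pi_J=\frac1{B+1}\sum_{b=0}^B\indc{Z_J^{(b)}\ge Z_J^{(0)}} .
\]
The $Z_J^{(b)}$ are exchangeable, and by Lemma~\ref{lem:chi} they have no ties. So $(B+1)\pi_J$ is uniform on $\{1,\dots,B+1\}$. By symmetry among the indices $b\ge1$, for every $\delta>0$,
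\[
\E|p_J-\pi_J|\le\PP\Big(\max_{b=0,1}|T_J^{(b)}-Z_J^{(b)}|>\delta/2\Big)+\sum_{j\in J}\PP\big(|Z_j^{(1)}-Z_J^{(0)}|\le\delta\big)\le o(1)+3D\sqrt\delta .
\]
Here Lemma~\ref{lem:chi} is applied given the data. Thus $p_J$ converges in law to $U[0,1]$.

\emph{Step 3 (the three guarantees).} Taking $J=\{j\}$ gives (i). Every null $j$ has $\widetilde p_j\ge p_{J_0}$, so $\mathrm{FWER}\le\PP(p_{J_0}\le\alpha)\to\alpha$, which is (ii). If the BY rule selects a null $j$, then $p_j\le\widehat lq'$, and $j$ contributes $1/\widehat l$ to the false discovery proportion. Its contribution is therefore always at most
\[
\sum_{l=1}^D\frac1l\,\indc{(l-1)q'<p_j\le lq'} .
\]
By (i), the mean of this bound tends to $q'\sum_{l\le D}1/l=q/D$. Summing over $J_0$ gives (iii). \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:nec}}

The hypothesis gives $\E p_j\to1/2$. Studentization cancels in $p_j$, so by Lemmas~\ref{lem:rot} and~\ref{lem:chi},
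\[
\E p_j=\PP(Y_j^{(1)}\ge Y_j^{(0)})+o(1)=\PP(Z_j^{(1)}\ge Y_j^{(0)})+o(1).
\]
Put $h=\min\{1,\beta_j/(\sqrt2\sigma^2)\}$. It suffices to prove $\PP(Z_j^{(1)}\ge Y_j^{(0)}\mid\Xb,\theta)\le1/2-ch^4$ with an absolute constant $c$, since then $\E h^4\to0$.

Condition on $(\Xb,\theta)$. The two variables are independent, and in an eigenbasis of $Q_j$,
\[
Y_j^{(0)}=\sum_l\lambda_l\{(\xi_l+\mu_l)^2-1\}/\sqrt2,\qquad
\lambda_l\ge0,\quad\sum_l\lambda_l^2=1,\quad\sum_l\lambda_l\mu_l^2=\beta_j/\sigma^2 .
\]
This is stochastically increasing in each $|\mu_l|$, so we may shrink the $\mu_l$ until its mean is $h$. Its second moment is then at most $1+2\sqrt2h+h^2\le5$. Let $F_1$ be its distribution function and $F_0$ that of $Z_j^{(1)}$. Both are continuous, and $F_1\le F_0$. Let $\Delta=\max(F_0-F_1)$, attained at $t_0$. Chebyshev's inequality in each tail gives
\[
h=\int(F_0-F_1)\,dt\le\int\min(\Delta,5/t^2)\,dt=4\sqrt{5\Delta}.
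\]
Finally,
\[
\tfrac12-\int F_1\,dF_0=\int(F_0-F_1)\,dF_0\ge\int_{t\le t_0}\big(F_0(t)-F_1(t_0)\big)_+\,dF_0(t)=\tfrac12\Delta^2\ge ch^4 ,
\]
and $\int F_1\,dF_0$ is the probability to be bounded. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:var}}

\emph{Step 1 (the size of $V_j$).} We use the classical comparison of posterior and sampling variance \citep[cf.][]{wahba1983}. Fix $(\Xb,\theta)$. Draw $f$ from the GP prior and, independently, $\eps'\sim\mathcal N(0,\shat^2I)$. Then
\[
nV_j=\E\big\|\partial_jf(\Xb)-A_jf(\Xb)-A_j\eps'\big\|^2\ge\E\|A_j\eps'\|^2=n\shat^2\tr Q_j .
\]
This holds for every $(\Xb,\theta)$, and so also at the fitted values.

\emph{Step 2 (the noise variance).} If $\shat^2$ maximizes the marginal likelihood, differentiation gives $\yv^\top K_n^{-2}\yv=\tr K_n^{-1}$. Hence $\|\rv\|^2=\shat^4\tr K_n^{-1}\le n\shat^2$, and $(\sigma^2-\shat^2)_+$ is small by \eqref{eq:res}. The same is trivial if $\shat^2=\sigma^2$. By Step~1 and \eqref{eq:rank},
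\[
Y_j^{(0)}\ge(\shat^2-\sigma^2)\|\Ab_j\|_F^2/(\sqrt2\sigma^2)\ge-o_P(1).
\]

\emph{Step 3 (the p-value).} For $Z$ as in Lemma~\ref{lem:chi}, H\"older's inequality gives $\E|Z|\ge15^{-1/2}$. Also $\E|Z|=2\E Z_-\le2\PP(Z<0)^{1/2}$, so $\PP(Z\ge0)\le59/60$. Since $B\to\infty$, Lemmas~\ref{lem:rot} and~\ref{lem:chi} give, for each $\delta>0$,
\[
p_j=\PP^*(Y_j^{(1)}\ge Y_j^{(0)})+o_P(1)\le\PP^*(Z_j^{(1)}\ge-\delta)+o_P(1)\le\tfrac{59}{60}+3\sqrt\delta+o_P(1).
\]
Choose $\delta$ with $59/60+3\sqrt\delta<0.99$. \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:ex}}

The design is uniform on $\{0\le t\le1,\ |z-\rho g(t)|\le1\}$, the function $g$ is entire, and $\theta$ converges. So (A1), (A2), (R1) and (R2) hold. Setting $\ell_2=\infty$ in $k$ changes $K$, $\Sm$, $M_2$ and $\fbar$ (in $C^1$) by negligible amounts, because $K_n\succeq I$. In Steps 1--3 we may therefore take
\[
K=\Psi\Psi^\top,\qquad\Psi_{il}=\psi_l(t_i),\qquad\psi_l(t)=e^{-t^2/2}t^l/\sqrt{l!}\quad(l\ge0).
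\]
Now $K$ and $\Sm$ depend only on the $t_i$, and $I-\Sm=K_n^{-1}$. By (F2) and $\|\Sm\|\le1$, we have $\|\Sm\|_F^2\le m+o_P(1)$. Since $\|(I+\Psi\Psi^\top)^{-1}\Psi\|\le1$, every $h\in C[0,1]$ and every finitely supported $\bm c$ satisfy
\begin{equation}\label{eq:approx}
\|(I-\Sm)h(\Xb)\|\le\sqrt n\,\Big\|h-\sum_lc_l\psi_l\Big\|_\infty+\|\bm c\| .
\end{equation}
Let $\kappa$ be the least integer with $\kappa!\ge n$. Then $\kappa\le N$ for large $n$, and $\kappa!=n^{1+o(1)}$.

\emph{Step 1 (the contraction rate).} Let $\bm d=(I-\Sm)\fv$. Apply \eqref{eq:approx} to $f_0=\sum_l(l!)^{3/10}\psi_l$, keeping the terms $l<\kappa$. The uniform error is $O(n^{-1/5})$ and $\|\bm c\|=O(n^{3/10})$, so $\|\bm d\|=O(n^{3/10})$. Since $\fbar(\Xb)-\fv=\Sm\eps-\bm d$, we get $\|\fbar-f_0\|_n=O_P(n^{-1/5})$. Both $\fbar$ and $f_0$ lie at negligible $C^1$ distance from $\Pol$; for $f_0$, truncate its two factors at degree $N/2$. So (F1) and (F3) give
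\[
\|\fbar-f_0\|_{C^1}=O_P(n^{-1/5+o(1)})=o_P(n^{-1/6}).
\]
This proves (R3), and (A3) with $s=D=2$.

\emph{Step 2 (the spectral condition).} Let $\Gamma=\diag(g(t_i))$, $W=\diag(w_i)$ and $\Lambda=\diag(z_i)=\rho\Gamma+W$. Then $L_2=K\Lambda-\Lambda K$, so
\begin{equation}\label{eq:M}
M_2=KW(I-\Sm)+\rho K\Gamma(I-\Sm)-\Lambda\Sm .
\end{equation}
We have $\|\Lambda\Sm\|_F=O(\sqrt n)$. Given the $t_i$, the mean of $\|KW\Sm\|_F^2$ is at most $n\|\Sm\|_F^2$. The rows of $K\Gamma$ are values of functions $e^{-(t'-\cdot)^2/2}g$, $t'\in[0,1]$, which form a compact subset of $C[0,1]$. By Weierstrass' theorem and \eqref{eq:approx}, the rows of $K\Gamma(I-\Sm)$ thus have norm $o(\sqrt n)$, uniformly. Together these bounds give $\|M_2-KW\|_F=o_P(n)$.

Since $\|KW\|_F\le n$ and $\E\|K(W^2-I/3)K\|_F^2\le n^3$, it follows that
\[
\big\|M_2M_2^\top/n^2-\tfrac13(K/n)^2\big\|_F\toP0 .
\]
We conclude as in \citet{koltchinskii2000}. The matrix $K/n$ has the same nonzero eigenvalues as $\Psi^\top\Psi/n$. Because $\sum_l\psi_l^2=1$, the latter converges in mean square, in Hilbert--Schmidt norm, to $\E[\psi(t)\psi(t)^\top]\ne0$. For positive semidefinite Hilbert--Schmidt operators, the $\ell^2$ distance between the ordered spectra is at most the Hilbert--Schmidt distance \citep{bhatia1994}. So the spectrum of $M_2^\top M_2/n^2$ converges in $\ell^2$, in probability, to a nonzero limit. This proves (S2), and shows that $\|M_2^\top M_2\|_F^{1/2}/n$ tends in probability to a positive constant.

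\emph{Step 3 (the bias).} We have $\|\Lambda\Sm\fv\|=O(\sqrt n)$ and $\E\|KW\bm d\|^2\le n\E\|\bm d\|^2=O(n^{8/5})$. So \eqref{eq:M} gives
\begin{equation}\label{eq:bias}
\|M_2\fv-\rho K\Gamma\bm d\|=o_P(n).
\end{equation}
For $\rho=0$ this proves (b).

Let $\rho=1$. Then $K\Gamma\bm d=v(\Xb)$ for $v(t)=\sum_ie^{-(t-t_i)^2/2}g(t_i)d_i$, and the choice of $f_0$ makes
\[
v(0)=\fv^\top\bm d=\fv^\top K_n^{-1}\fv .
\]
Let $\bm a$ be the component of $\fv$ orthogonal to $\psi_0(\Xb),\dots,\psi_{\kappa-1}(\Xb)$. Then $\bm a^\top K\bm a\le\|\bm a\|^2\,n\sum_{l\ge\kappa}1/l!\le2\|\bm a\|^2$. By Cauchy--Schwarz,
\[
\|\bm a\|^4=(\bm a^\top\fv)^2\le(\bm a^\top K_n\bm a)\,v(0)\le3\|\bm a\|^2\,v(0).
\]
Now $a_i=e^{-t_i^2/2}(g-u)(t_i)$ for a polynomial $u$ of degree less than $\kappa$. Truncating $g-u$ at degree $N$ costs a negligible error. It leaves a member of $\Pol$ whose coefficient of $t^\kappa$ is $(\kappa!)^{-1/5}=n^{-1/5-o(1)}$. By (F1) and (F3), with probability tending to one,
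\[
v(0)\ge\|\bm a\|^2/3\ge n^{3/5-o(1)} .
\]
By (F1)--(F3), $|v(0)|\le n^{o(1)}\|v\|_n+o_P(1)$, so $\|K\Gamma\bm d\|=\sqrt n\|v\|_n\ge n^{11/10-o(1)}$. With \eqref{eq:bias} and Step~2, this gives $\|\Ab_2\fv\|\ge n^{1/10-o(1)}$ with probability tending to one.

\emph{Step 4 (the error rates).} By \eqref{eq:rank}, $\|\Ab_2\|_F$ and $\|\Ab_2\eps\|$ are $O_P(\sqrt m)$. Hence $Y_2^{(0)}\toP\infty$ for the plug-in score, and so also for the larger published score. By \eqref{eq:stud} and Lemma~\ref{lem:rot}, $T_2^{(0)}\toP\infty$, while $T_1^{(1)}$ and $T_2^{(1)}$ are $O_P(1)$. Therefore
\[
\E p_2\le\E\widetilde p_2\le\frac1{B+1}+\PP\big(\max_{l}T_l^{(1)}\ge T_2^{(0)}\big)\to0 .
\]
Both rules select the null input with probability tending to one. When the BY rule does so, its false discovery proportion is at least $1/2$, which exceeds $qm_0/D=q/2$. \hfill$\square$

\subsection{Two variants}\label{app:variants}

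\emph{Leave-one-out residuals.} These are $r_i/(1-\Sm_{ii})$. By (F2), $\Sm-\Pi\Sm\Pi$ is negligible, and $\Pi\Sm\Pi\preceq\Pi$. Since $\Pi_{ii}=\phi(\xv_i)^\top G^{-1}\phi(\xv_i)/n$, it follows that $\max_i\Sm_{ii}$ is small. So the distance from these residuals to $\eps$, divided by $\sqrt n$, is small. No other property of the bootstrap residuals was used.

\emph{Deriving (R3) from the derivative rate.} Let $\mathcal X$ be convex, assume (A1), (A2) and (R2), and suppose that each $\|\partial_j(\fbar-f_0)\|_P$ is small. By Poincar\'e's inequality, $\|\fbar-f_0-\zeta\|_P$ is small for some random constant $\zeta$. Step~1 of the proof of Lemma~\ref{lem:rot}, applied to $\fbar-\zeta$, gives $\rv=\eps-\zeta\mathbf 1+\bm v$ with $\|\bm v\|/\sqrt n$ small. From $K\rv=\shat^2\Sm\yv$ we get
\[
\zeta\,\mathbf 1^\top K\mathbf 1=\mathbf 1^\top K\eps+\mathbf 1^\top K\bm v-\shat^2\,\mathbf 1^\top\Sm\yv .
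\]
The first term on the right is $O_P(n^{3/2}\sqrt m)$, by (F2) and $\|\Pi\eps\|=O_P(\sqrt m)$. The second is at most $Cn^{3/2}\|\bm v\|$ in absolute value, and the third is $O_P(n)$. Since $\mathbf 1^\top K\mathbf 1\ge cn^2$, the constant $\zeta$ is small, and (R3) follows.

\end{document}
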